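\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qv}[1]{\langle #1\rangle}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{assump}{Assumption}

\begin{document}
\title{Adaptive estimation of covolatility from noisy non-synchronous observations using forward and backward filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{ABSTRACT.} Two continuous martingales are observed over a common period, each at its own times, with independent Gaussian errors of known levels. We determine the local minimax risk for their quadratic covariation, for every finite sample and up to universal constants. No regularity of the sampling schemes is needed, and the volatilities may be unbounded or singular. A single estimator attains this risk within a factor $\log^4N$, where $N$ is the sample size, whenever volatilities, correlation and observation times are independent of the driving Brownian motions. It filters each series separately, once forward and once backward in time. A factor $\log N$ is unavoidable. The independence condition cannot be dropped: for a noise-free Brownian factor and a noisy asset whose volatility has activity index $\beta\in[4/3,2)$, leverage changes the minimax rate from $n^{-1/(2+\beta)}$ to $n^{-1/4}$, up to logarithms.

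\section{Introduction}

The quadratic covariation of two prices has to be estimated from quotes which carry microstructure noise and do not arrive at the same times. Without noise, Hayashi and Yoshida (2005) solved the second difficulty by summing the products of all overlapping returns. With noise, Gloter and Jacod (2001) identified the rate $n^{-1/4}$ in dimension one. For the covariation this rate is attained by A\"it-Sahalia, Fan and Xiu (2010), Bibinger (2011) and Christensen, Podolskij and Vetter (2013). Barndorff-Nielsen et al.\ (2011) give a positive semi-definite estimator, and Koike (2016) treats endogenous times and jumps.

Following Rei{\ss} (2011), Bibinger and Rei{\ss} (2014) observed that one global smoothing parameter does not suit volatilities which vary in time. Their spectral covolatility estimator chooses its weights block by block from a pilot estimate. Bibinger et al.\ (2014) developed this into an efficient estimator for non-synchronous data, and Altmeyer and Bibinger (2015) extended it to stochastic volatility with leverage. Ogihara (2018) and Holtz (2018) proved sharp lower bounds. All these results are asymptotic. They require locally bounded volatilities and regularity conditions on the sampling schemes. Local weights require in addition that the volatility varies slowly enough to be estimated consistently.

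This leaves a basic question open. Given two arbitrary lists of observation times, two noise levels and two arbitrary volatilities, how accurately can the covariation be estimated, and can the local smoothing be chosen from the data so as to reach that accuracy? The answer does not follow from one-dimensional theory. The two series can call for very different bandwidths at the same moment, and the covariation can be estimable at a faster rate than either variance.

The contribution of this article is threefold. First, we compute the local minimax risk under independent Gaussian noise, up to universal constants. Each series is cut into cells just long enough for its movements to be seen through its noise. The risk is the Hayashi--Yoshida variance formula, evaluated on these cells.

Second, we construct an estimator which attains this risk up to a logarithmic factor in all models with exogenous volatility and sampling. It uses the two noise levels and has no other input, in particular no pilot estimate and no synchronization. Weights that react to the data on the scale of the bandwidth normally cause bias. We avoid this by integrating a forward filter of one series against a backward filter of the other. Apart from end effects the result is exactly unbiased, although both filters are nonlinear. We also show that a logarithmic loss is necessary.

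Third, we prove that leverage, by which we mean any dependence of the volatility on the driving Brownian motions, can change the minimax rate. This contrasts with the regular case, where Altmeyer and Bibinger (2015) find that it does not even change the asymptotic variance.

Several ingredients are classical. The filters use the soft thresholding of Donoho and Johnstone (1994); for wavelet thresholding of spot volatility see Hoffmann, Munk and Schmidt-Hieber (2012). Forward and backward linear filters are combined in the smoother of Fraser and Potter (1969), and Russo and Vallois (1993) express covariation through forward and backward integrals. Our local bandwidth is a discrete form of the critical radius of a Schr\"odinger operator, cf.\ Shen (1995). Related partitions, which go back to Birman and Solomyak, appear in Kesseb\"ohmer and Niemann (2022).

Section 2 introduces the model and determines the minimax risk. Section 3 develops the adaptive estimator. Section 4 discusses examples and the effect of leverage. The proofs are in the appendix.

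\section{The local minimax risk}

Let $(X,Y)$ be a continuous martingale on $[0,1]$ with unknown deterministic initial value. We observe
\begin{equation}\tag{$\mathcal E$}
\tilde X_i=X_{s_i}+\eps^X_i,\quad 0\le i\le n,\qquad \tilde Y_j=Y_{t_j}+\eps^Y_j,\quad 0\le j\le m,
\end{equation}
and want to estimate $IC=\qv{X,Y}_1$. Put $N=n+m$, $I_i=(s_{i-1},s_i]$ and $J_j=(t_{j-1},t_j]$. The increment of $\qv X$ over an interval $J$ is written $\qv X(J)$.

\begin{assump}
The times $0=s_0<\dots<s_n=1$ and $0=t_0<\dots<t_m=1$ are deterministic. The errors are symmetric, mutually independent and independent of the filtration $(\mathcal F_t)$ of $(X,Y)$. For known $\eta_X,\eta_Y\ge0$ and all real $u$,
\[\E e^{u\eps_i^X}\le e^{u^2\eta_X^2/2},\qquad \E e^{u\eps_j^Y}\le e^{u^2\eta_Y^2/2}.\]
\end{assump}

This assumption holds throughout. We speak of \emph{Gaussian noise} if the errors are normal with variances $\eta_X^2$ and $\eta_Y^2$. We call $(X,Y)$ a \emph{Gaussian martingale} if $\qv X$, $\qv Y$ and $\qv{X,Y}$ are deterministic. They need not be absolutely continuous. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive universal constants.

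\begin{defi}
For $\nu^X\in[0,\infty)^n$, extended by zero, and $1\le i\le n$, put
\begin{equation}\label{p}
p_i=\min_{1\le\ell\le n}\Big(\sum_{|r-i|<\ell}\nu^X_r+\frac{\eta_X^2}{\ell}\Big),\qquad h_i=\eta_X^2/p_i,
\end{equation}
with $h_i=0$ if $\eta_X=0$. Group the intervals $I_i$ from left to right into \emph{$X$-cells}: a cell beginning with $I_i$ consists of $1+\lfloor h_i/4\rfloor$ intervals, and an incomplete last group is joined to the preceding cell. A cell $V$ made of $|V|$ intervals has the \emph{budget}
\[p_V=\sum_{I_i\subset V}\nu_i^X+\eta_X^2/|V|.\]
Define $q_j$, the $Y$-cells $W$ and their budgets $q_W$ in the same way from $\nu^Y\in[0,\infty)^m$ and $\eta_Y$. Regarding cells as half-open time intervals, set
\begin{equation}\label{D}
D=D(\nu^X,\nu^Y)=\sum_{V\cap W\neq\emptyset}p_V\,q_W .
\end{equation}
We write $D(X,Y)$ when $\nu^X_i=\qv X(I_i)$ and $\nu_j^Y=\qv Y(J_j)$.
\end{defi}

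To interpret \eqref{p}, compare the averages of the $\ell$ observations on either side of $I_i$. The variance of their difference is at most twice the expression in parentheses. Thus $p_i$ is a local resolution on the scale of variances, and $h_i$ is the corresponding bandwidth in ticks. Without noise the cells are the observation intervals, and \eqref{D} is the variance of the Hayashi--Yoshida estimator for independent Gaussian martingales.

\begin{defi}
Let $\mathcal M=\mathcal M(\nu^X,\nu^Y)$ be the class of continuous martingales with $\qv X(V)\le p_V$ and $\qv Y(W)\le q_W$ almost surely for all cells. Let $\mathcal G\subset\mathcal M$ be the subclass of Gaussian martingales.
\end{defi}

Every Gaussian martingale lies in the class built from its own variances. By Lemma \ref{cells}(c) below, all members of the class have resolutions at most $Cp_i$ and $Cq_j$. The correlation is unrestricted, and variance may be moved within a cell. Some freedom of this kind is needed for a meaningful benchmark. Indeed, rearranging the variances inside the observation intervals leaves the law of each series unchanged, but it can make $d\qv X$ and $d\qv Y$ mutually singular and so force $IC=0$.

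\begin{theo}\label{minimax}
Assume Gaussian noise. For all observation times, noise levels and vectors $\nu^X,\nu^Y$,
\[cD\le\inf_T\sup_{\mathcal G}\E(T-IC)^2\le\inf_T\sup_{\mathcal M}\E(T-IC)^2\le CD,\]
where the infimum is over all estimators. Moreover, let $Z$ be any bivariate Gaussian martingale and $\delta\in(0,1]$. The minimax risk over the perturbations $Z+\sqrt\delta Z'$, with $Z'\in\mathcal G$ independent of $Z$, is at least $c\delta^2D$.
\end{theo}

The last statement, applied with the variances of $Z$, makes the lower bound local at each individual model. For its proof we place a covariation proportional to $p_Vq_W$ on each intersection $V\cap W$. Revealing each process at the ends of its own cells decouples these contributions and leaves the total information bounded. The upper bound uses cell averages and therefore requires knowledge of the cells.

\section{Adaptive estimation by forward and backward filters}

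Suppose that for each $i$ we have two estimates $F_i^X$ and $B_i^X$ of $X_{s_i}$, with common boundary values $F_0^X=B_0^X=x_0$ and $F_n^X=B_n^X=x_1$, and likewise for $Y$. Let $F^X(t)$ be the value at the last $s_i\le t$. In view of $IC=X_1Y_1-X_0Y_0-\int X\,dY-\int Y\,dX$, we consider
\begin{equation}\label{T}
T=x_1y_1-x_0y_0-\sum_{j=1}^mF^X(t_{j-1})\big(B^Y_j-B^Y_{j-1}\big)-\sum_{i=1}^nF^Y(s_{i-1})\big(B^X_i-B^X_{i-1}\big).
\end{equation}

\begin{prop}\label{decomp}
Suppose the boundary values are the true ones, all filters are square-integrable, and the forward filters at interior ticks use only the initial value and observations up to the current tick. Then $T-IC=S^{XY}+S^{YX}$, where
\begin{equation}\label{S}
S^{XY}=\sum_{j=1}^m\int_{J_j}\big(X_t-F^X(t_{j-1})\big)\,dY_t+\sum_{j=1}^{m-1}\big(B_j^Y-Y_{t_j}\big)\big(F^X(t_j)-F^X(t_{j-1})\big)
\end{equation}
and $S^{YX}$ is defined symmetrically. Suppose further that $(X,Y)$ is a Gaussian martingale, that $B_j^Y-\tilde Y_j$ is an odd function of $(\tilde Y_r-\tilde Y_j)_{j<r<m}$ and $Y_1-\tilde Y_j$ jointly, and that the same holds for $X$. Then $\E T=IC$.
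\end{prop}

The error of the backward filter is centred and depends only on the future, while the other factor depends only on the past. Both filters may therefore select their bandwidths from the data without causing bias.

We use one-sided Haar thresholding. Put $\lambda=6\sqrt{\log N}$ and $\rho_k=\lambda\eta_X2^{-k/2}$, and let $\psi_k$ be the projection of $\mathbb R$ onto $[-\rho_k,\rho_k]$. For $0\le i<n$ and $b=\lfloor i/2^k\rfloor$, let $M_k(i)$ be the mean of $\tilde X_r$ over $(b-1)2^k<r\le b2^k$ if $b\ge1$, and let $M_k(i)=x_0$ if $b=0$. With $K=\lceil\log_2n\rceil$, set
\begin{equation}\label{F}
F^X_i=\tilde X_i-\sum_{k=0}^{K-1}\psi_k\big(M_k(i)-M_{k+1}(i)\big),\qquad 0<i<n .
\end{equation}
The initial value is estimated from the means $A_k$ of $\tilde X_0,\dots,\tilde X_{2^k-1}$ by
\begin{equation}\label{x0}
x_0=\tilde X_0-\sum_{k\ge0:\,2^{k+1}\le n+1}\psi_k(A_k-A_{k+1}).
\end{equation}
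Reading the observations in reverse order gives $B^X$ and $x_1$. The series $\tilde Y$ is treated in the same way with $\eta_Y$. We denote the resulting estimator \eqref{T} by $\widehat{IC}$, and its version with the four true boundary values by $\widehat{IC}{}^\circ$. For $\eta_X=\eta_Y=0$ both equal the Hayashi--Yoshida estimator.

\begin{theo}\label{adaptive}
Under Assumption 1, for all $\nu^X,\nu^Y$,
\[\sup_{\mathcal G}\E\big(\widehat{IC}-IC\big)^2\le C(\log N)^4D .\]
The estimator $\widehat{IC}{}^\circ$ is unbiased for every Gaussian martingale, and its variance on $\mathcal G$ is at most $C(\log N)^3D$.
\end{theo}

\begin{remark}
Call a model \emph{exogenous} if, conditionally on some $\sigma$-field, $(X,Y)$ is a Gaussian martingale and Assumption 1 holds. Volatilities, correlation and observation times may then be random and depend on each other in any way. For fixed $n$ and $m$, conditioning gives
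\begin{equation}\label{oracle}
\E\big(\widehat{IC}-IC\big)^2\le C(\log N)^4\,\E D(X,Y).
\end{equation}
For $d$ assets, the same $2d$ univariate filters give this bound for every off-diagonal entry of the covariation matrix.
\end{remark}

Some logarithmic loss is necessary.

\begin{theo}\label{price}
Let $m=n$ be large, $s_i=t_i=i/n$, $\eta_X=1$ and $\eta_Y=0$, with Gaussian noise. For every estimator $T$ based on $(\mathcal E)$ there is a Gaussian martingale with $\E(T-IC)^2\ge c\log n\cdot D(X,Y)>0$.
\end{theo}

\section{Discussion and the effect of leverage}

We first evaluate \eqref{D} in three examples. Here constants may depend on the fixed parameters.

\emph{Constant volatilities.} For equidistant schemes with $\eta_X\le\sigma_X\sqrt n$ and $\eta_Y\le\sigma_Y\sqrt m$, we have $p_i\asymp\sigma_X^2/n+\sigma_X\eta_X/\sqrt n$, and the number of $X$-cells is of order $\sigma_X^2/p_i$. Hence
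\[D\asymp\sigma_X^2\sigma_Y^2\Big(\frac1n+\frac1m+\frac{\eta_X}{\sigma_X\sqrt n}+\frac{\eta_Y}{\sigma_Y\sqrt m}\Big),\]
with no restriction on the ratio of $n$ and $m$.

\emph{Clustered trading.} Take unit volatilities and noise levels. Let each asset trade in $\sqrt n$ equidistant and very short bursts of $\sqrt n$ ticks, with the bursts of the two assets alternating. Then $p_i\asymp q_j\asymp n^{-1/2}$ and $D\asymp n^{-1/2}$. Refresh-time sampling keeps only about $\sqrt n$ observations of each asset, for which $D\asymp n^{-1/4}$.

\emph{Volatility spikes.} Take $m=n$ equidistant times, unit noise levels and spot variances $|t-a|^{-\alpha}$ and $|t-b|^{-\alpha}$, with $a,b\in(0,1)$ and $2/3<\alpha<1$. Then $p_i\asymp n^{-1/2}(|s_i-a|\vee n^{-1/(2-\alpha)})^{-\alpha/2}$. For $a=b$ this gives $D\asymp n^{-2(1-\alpha)/(2-\alpha)}$, while $D\asymp n^{-1/2}$ for $a\ne b$. The rate thus depends on how the two volatilities are aligned.

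We now turn to leverage. By Theorem \ref{minimax} it is harmless when deterministic bounds for the variance on each cell are known. This changes when the location of the active periods is unknown. Let $m=n$ and $s_i=t_i=i/n$, with $\eta_X=0$, $\eta_Y=1$ and Gaussian noise. Think of $X$ as a liquid factor. Let $\mathcal A_\beta$ be the class of continuous martingales for which $X$ is a standard Brownian motion and
\begin{equation}\label{act}
\sum_{j=1}^n\qv Y(J_j)^{\beta/2}\le1\quad\text{almost surely}.
\end{equation}
We call $\beta$ the activity index. For $\beta<2$ a non-negligible total variance has to be concentrated in bursts. Let $\mathcal A_\beta^G$ be the subclass of Gaussian martingales.

\begin{theo}\label{leverage}
In this setting let $4/3\le\beta<2$ and let $n$ be large.
\begin{enumerate}
\item[(a)] We have $c\,n^{-2/(2+\beta)}\le\inf_T\sup_{\mathcal A_\beta^G}\E(T-IC)^2\le C\,n^{-2/(2+\beta)}(\log n)^4$. The estimator $\widehat{IC}$ satisfies the upper bound for all exogenous models in $\mathcal A_\beta$.
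\item[(b)] Every estimator $T=\sum_{i,j}k_{ij}\tilde X_i\tilde Y_j$ with deterministic coefficients has $\sup_{\mathcal A_\beta^G}\E(T-IC)^2\ge c\,n^{-1/2}$.
\item[(c)] We have $c\,n^{-1/2}\le\inf_T\sup_{\mathcal A_\beta}\E(T-IC)^2\le C\,n^{-1/2}\log n$.
\end{enumerate}
\end{theo}

Without leverage, nonlinear local smoothing therefore improves the rate. With leverage, the improvement is lost for every estimator. The reason is that $Y$ can follow $X$ for a short while and then be returned to its starting point by a burst which ends at a hitting time. The covariation accumulates but leaves almost no trace in the data.

The proof shows that $D(X,Y)\le Cn^{-2/(2+\beta)}$ almost surely on all of $\mathcal A_\beta$. Taking $\beta=4/3$, we see that no estimator satisfies \eqref{oracle} for all continuous martingales, even if $(\log N)^4$ is replaced by $N^\gamma$ with $\gamma<1/10$.

The exact power of the logarithm, between one and four, remains open. We have not optimized constants or proved a limit distribution, and in regular models the efficient spectral estimators have the sharper guarantee. Unknown noise levels and noise that is correlated across assets are not covered.

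\appendix
\section{Appendix: Proofs for the minimax risk}

We write $\eta=\eta_X$ and $\bar p_i=p_i\wedge\eta^2=\eta^2/(1\vee h_i)$, with $\bar p_0=\bar p_1$. For a time interval $J$ put $p[J]=\sum_{V\cap J\ne\emptyset}p_V$. Define $\bar q_j$ and $q[J]$ likewise. Then
\[D=\sum_Wq_W\,p[W]=\sum_Vp_V\,q[V].\]
The norm of $L^r(\P)$ is $\|\cdot\|_r$. Every statement about $X$ has a counterpart for $Y$.

\begin{lem}\label{cells}
\begin{enumerate}
\item[(a)] If $|r-i|\le h_i/2$, then $p_i/2\le p_r\le2p_i$. Moreover $\bar p_i\ge\eta^2/n$, $\bar p_i\asymp\bar p_{i+1}$ and $\bar p_i\gtrsim\bar p_1\wedge(\eta^2/i)$.
\item[(b)] If $I_i\subset V$, then $p_V\asymp p_i$ and $|V|\asymp1\vee h_i$. If $|V|\ge2$, then $p_V\asymp\eta^2/|V|$.
\item[(c)] In $\mathcal M$ we have $\sum_{|r-i|\le h_i/2}\qv X(I_r)\le C_0p_i$ with a universal constant $C_0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) A minimizer $\ell$ in \eqref{p} satisfies $\ell\ge h_i$. Using $\ell-|r-i|\ge\ell/2$ at $r$ gives $p_r\le2p_i$. If $p_r<p_i$, then $h_r\ge h_i$, and the same argument gives $p_i\le2p_r$. The bound $\bar p_i\ge\eta^2/n$ is clear. If $h_i\vee h_{i+1}\ge2$, the first claim compares $p_i$ and $p_{i+1}$; otherwise both are at least $\eta^2/2$. Finally, either $i-1\le h_i/2$ and $p_i\ge p_1/2$, or $h_i<2i$ and $p_i\ge\eta^2/(2i)$.

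(b) A complete group $V$ beginning with $I_i$ has $h_i/4<|V|\le1+h_i/4$ and lies in the optimal window of $i$. Hence $p_V\le5p_i$. Also $p_V\ge p_i$: take $\ell=1$ if $|V|=1$, and use $|V|\le h_i/2$ otherwise. Part (a) transfers these bounds to the other indices of $V$. An incomplete last group beginning with $I_i$ has $h_i\ge4$, so $p_{i-1}\asymp p_i$. Joining it changes the length and the budget of the preceding cell by bounded factors. If $|V|\ge2$, then $h_i\gtrsim1$ on $V$, which gives the last claim.

(c) By (a) and (b), the cells containing these intervals have budgets of order $p_i$ and lengths of order $1\vee h_i$. Their number is therefore bounded.
\end{proof}

\begin{lem}\label{incr}
Consider a model in $\mathcal M$. Let $G_i$ be given on a set of $X$-ticks containing all cell endpoints, with $\|G_i-X_{s_i}\|_4^2\le\Lambda\bar p_i$ for some $\Lambda\ge1$. Let $G(t)$ be the value at the last such tick not after $t$. Then for $J=(t,t']$,
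\[\|G(t')-G(t)\|_4^2+\big\|\sup_{u\in J}|X_u-G(t)|\big\|_4^2\lesssim\Lambda\,p[J].\]
\end{lem}

\begin{proof}
Let $s_i$ and $s_{i'}$ be the ticks used at $t$ and $t'$. No cell ends in $(s_i,t]$, so $(s_i,t']$ is covered by cells meeting $J$. Hence $\qv X((s_i,t'])\le p[J]$, and $\bar p_i+\bar p_{i'}\lesssim p[J]$ by Lemma \ref{cells}. Now apply the Burkholder--Davis--Gundy inequality.
\end{proof}

\subsection*{Proof of Proposition \ref{decomp}}

By It\^o's formula, $T-IC$ is the sum of $\int X\,dY-\sum_jF^X(t_{j-1})(B_j^Y-B_{j-1}^Y)$ and its counterpart. Write $B_j^Y=Y_{t_j}+e_j$ and sum by parts, using $e_0=e_m=0$. This gives \eqref{S}. The first sum in \eqref{S} is a stochastic integral for the filtration $\mathcal F_t\vee\sigma(\eps^X)$. Put
\[\mathcal H_j=\mathcal F_{t_j}\vee\sigma(\eps^X)\vee\sigma(\eps_r^Y:r<j).\]
Under the additional assumptions, $e_j$ is an odd function of the increments of $Y$ after $t_j$ and of $(\eps_r^Y)_{r\ge j}$. It is thus centred and independent of $\mathcal H_j$, while its factor in \eqref{S} is $\mathcal H_j$-measurable. So both sums are centred.\hfill$\Box$

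\medskip
We also record the effect of estimated boundary values. Let $F,B$ be filters with the true boundary values and estimator $T^\circ$. Let $\hat F=F+\phi$ and $\hat B=B+\chi$ have boundary errors $\delta_0,\delta_1$ and estimator $T$. Summation by parts gives
\begin{equation}\label{ends}
T-T^\circ=\delta_1^X\delta_1^Y-\delta_0^X\delta_0^Y-R^{XY}-R^{YX},
\end{equation}
where
\begin{equation}\label{R}
R^{XY}=\sum_{j=1}^m\phi^X(t_{j-1})\big(\hat B_j^Y-\hat B_{j-1}^Y\big)-\sum_{j=1}^m\chi_j^Y\big(F^X(t_j)-F^X(t_{j-1})\big).
\end{equation}

\subsection*{Proof of Theorem \ref{minimax}}

\emph{Upper bound.} We apply \eqref{T} on the grids of cell endpoints. At the right end of a cell, let $F$ be the mean of the observations at the right ends of its intervals. At its left end, let $B$ be the mean of the observations at the left ends of its intervals. The first value of $B$ and the last value of $F$ serve as boundary values.

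For a cell $V$, the noise in such a mean has squared $L^4$-norm $\lesssim\eta^2/|V|$. The signal error vanishes if $|V|=1$ and otherwise has squared $L^4$-norm $\lesssim p_V\asymp\eta^2/|V|$. So Lemma \ref{incr} applies with $\Lambda\lesssim1$.

First use the true boundary values. Since $\qv Y(W)\le q_W$, the first sum in \eqref{S} has second moment $\lesssim\sum_Wq_Wp[W]=D$. Next let $t_j<1$ be the right end of $W$. The error $B^Y_j-Y_{t_j}$ is centred given $\mathcal H_j$, with conditional variance $\lesssim\bar q_{j+1}\lesssim q_W$. It is $\mathcal H_{j'}$-measurable, where $t_{j'}$ is the next cell endpoint. The second sum in \eqref{S} therefore consists of martingale differences, and its second moment is also $\lesssim\sum_Wq_Wp[W]$.

For the boundary values, let $V_1$ be the first $X$-cell and $W_*$ the last $Y$-cell. The first sum in \eqref{R} is $\delta_0^X$ times the increment of $\hat B^Y$ over the $Y$-cells meeting $V_1$. The second is $\delta_1^Y$ times the increment of $F^X$ over $W_*$. By the Cauchy--Schwarz inequality and Lemma \ref{incr}, their second moments are $\lesssim p_{V_1}q[V_1]\le D$ and $\lesssim q_{W_*}p[W_*]\le D$. The two products in \eqref{ends} have second moments $\lesssim D$ as well, because the two first cells intersect and so do the two last cells.

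\emph{Lower bound.} Assume $D>0$. For each non-empty $E=V\cap W$ put $w_E=p_Vq_W/D$, so that $\sum_Ew_E=1$. Let $x_E=1$ if $E$ and $V$ have the same right end, and $x_E=w_E$ otherwise. Define $y_E$ in the same way with $W$. Then
\[x_Ey_E\ge w_E,\qquad 1\le\sum_{E\subset V}x_E\le2,\qquad 1\le\sum_{E\subset W}y_E\le2.\]
For $0\le\vartheta\le1/2$, let $\P_\vartheta$ be the Gaussian model, started at zero, which has constant coefficients on each $E$ and
\[\qv X(E)=p_Vx_E/2,\qquad\qv Y(E)=q_Wy_E/2,\qquad\qv{X,Y}(E)=\vartheta\sqrt{p_Vq_Ww_E}.\]
The correlation is at most $2\vartheta$, the model lies in $\mathcal G$, and $IC=\vartheta\sqrt D$.

For $V=(u,v]$ with $p_V>0$, let $U_V$ be the vector formed by $X_v-X_u$ and the variables $\tilde X_i-X_u$ with $u<s_i<v$. Define $U_W$ likewise. The data are a function of these vectors and of the independent errors at the cell ends. The covariance matrix $\Sigma_V$ of $U_V$ does not depend on $\vartheta$. With $a(t)=(1,(\mathbf 1_{\{t\le s_i\}})_i)$ and $z=(z_0,(z_i)_i)$, where $i$ runs over the interior ticks,
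\[z^\top\Sigma_Vz=\int_V(z^\top a(r))^2\,d\qv X_r+\eta^2\sum_iz_i^2 .\]
For $r,t\in V$ we have $(z^\top a(t)-z^\top a(r))^2\le(|V|-1)\sum_iz_i^2$. Average over $r$ with respect to $d\qv X$, and use $\qv X(V)\ge p_V/2$ and Lemma \ref{cells}(b). This yields
\[p_V\,(z^\top a(t))^2\lesssim z^\top\Sigma_Vz .\]
Thus $g_V(t)=\Sigma_V^{-1/2}a(t)$ satisfies $|g_V(t)|^2\lesssim1/p_V$.

The whitened vectors $\Sigma_V^{-1/2}U_V$ together form a standard normal vector, and so do those of $Y$. Their cross-covariance matrix $\Gamma$ has the blocks $\int_{V\cap W}g_Vg_W^\top\,d\qv{X,Y}$. Hence $\|\Gamma\|_{\rm HS}^2\lesssim\vartheta^2\sum_Ew_E=\vartheta^2$. For a small universal $\vartheta>0$, the Kullback--Leibler divergence between the data under $\P_\vartheta$ and $\P_0$ is at most
\[-\tfrac12\log\det(\mathrm{Id}-\Gamma\Gamma^\top)\le\|\Gamma\|_{\rm HS}^2\le1/2 .\]
By Pinsker's inequality the total variation distance is at most $1/2$. Le Cam's two-point bound now gives a risk of at least $\vartheta^2D/16$.

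For the last statement, multiply the data from $Z'$ by $\sqrt\delta$. Then add a simulated copy of $Z$ and independent errors with $1-\delta$ times the original variances. This produces data from $Z+\sqrt\delta Z'$, whose covariation is a known number plus $\delta$ times that of $Z'$.\hfill$\Box$

\section{Appendix: Proofs for the adaptive estimator}

\subsection*{Proof of Theorem \ref{adaptive}}

Fix a model in $\mathcal G$ and put $L=\log N$. Both $\lambda^2$ and the number of levels are $\lesssim L$. In Steps 1--3 the boundary values are the true ones. Since $\psi_k$ is odd, unbiasedness follows from Proposition \ref{decomp}.

\emph{Step 1: error of the filters.} Put $d_k(i)=M_k(i)-M_{k+1}(i)$. Let $\theta_k(i)$ be its signal part and $\hat\theta_k(i)=d_k(i)-\psi_k(d_k(i))$. These depend on $i$ only through $b=\lfloor i/2^k\rfloor$, and they vanish for $b=0$. By telescoping,
\[F^X_i=X_0+\sum_{k<K}\hat\theta_k(i),\qquad F^X_i-X_{s_i}=\sum_{k<K}\zeta_k(i),\qquad\zeta_k=\hat\theta_k-\theta_k .\]
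The coefficient $d_k(i)$ involves only increments and errors with indices in $((b-3)2^k,b2^k]\subset(i-2^{k+2},i]$. The increments have weights in $[-1,1]$, and the noise part is sub-Gaussian with variance factor $2\eta^22^{-k}$. Since $|\psi_k|\le\rho_k$, we always have
\begin{equation}\label{coarse}
\|\zeta_k(i)\|_4\lesssim\rho_k .
\end{equation}

Let $c_0=\min(1/8,1/C_0)$, and call the level $k$ \emph{quiet at $i$} if $2^k\le c_0h_i$. By Lemma \ref{cells}(c), both $\theta_k(i)$ and $\theta_k(i-1)$ then have variance at most $C_0p_i\le\eta^22^{-k}$. So $d_k(i)$ and $d_k(i-1)$ are sub-Gaussian with variance factor $v=3\eta^22^{-k}$. For such a variable, $\E(|d|-\rho_k)_+^4\lesssim v^2e^{-\rho_k^2/(2v)}=v^2N^{-6}$. Therefore
\begin{equation}\label{quiet}
\|\hat\theta_k(i)\|_4+\|\hat\theta_k(i-1)\|_4\lesssim\eta2^{-k/2}N^{-3/2}\qquad\text{if $k$ is quiet at $i$}.
\end{equation}

If there is a quiet level at $i$, then $p_i=\bar p_i$. The sum of $\theta_k(i)$ over the quiet levels telescopes to $X_{s_i}$ minus an average of $X$ over ticks within index distance $h_i/2$. Its variance is thus $\lesssim\bar p_i$. The thresholds of the other levels sum to $\lesssim\lambda\sqrt{\bar p_i}$. With \eqref{coarse}, \eqref{quiet} and $\bar p_i\ge\eta^2/n$, we obtain
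\begin{equation}\label{filter}
\|F_i^X-X_{s_i}\|_4^2\lesssim L\bar p_i,\qquad\sum_{k<K}\E\zeta_k(i)^2\lesssim L\bar p_i .
\end{equation}
Formula \eqref{p} and Lemma \ref{cells}(c) are invariant under time reversal, and $\bar p_i\asymp\bar p_{i+1}$. So \eqref{filter} also holds for the backward filters, and Lemma \ref{incr} applies to all four filters with $\Lambda\lesssim L$.

\emph{Step 2: the forward filter rarely moves.} Call $r\in\{1,\dots,n\}$ \emph{marked} if it is the last index of a cell, or if it is divisible by some $2^k>c_0h_r$. By Lemma \ref{cells}(b), each cell contains a bounded number of marked indices. Hence the weights
\[\mu_r=p_r\big(L\,\mathbf 1_{\{r\text{ marked}\}}+1/n\big)\quad\text{satisfy}\quad\sum_{I_r\subset V}\mu_r\lesssim Lp_V .\]
We claim that
\begin{equation}\label{add}
\E(F_{i'}^X-F_i^X)^2\lesssim\sum_{i<r\le i'}\mu_r,\qquad0\le i<i'<n .
\end{equation}

The coefficient $\hat\theta_k$ changes at $r$ only if $2^k$ divides $r$. If $r$ is unmarked, all such levels are quiet at $r$, so $\|F^X_r-F^X_{r-1}\|_2\lesssim\eta N^{-3/2}$ by \eqref{quiet}. Any sum of unmarked jumps in $(i,i']$ therefore has second moment
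\[\lesssim(i'-i)^2\eta^2N^{-3}\le\sum_{i<r\le i'}p_r/n .\]
If $(i,i']$ contains marked indices, let $r_1$ and $r_2$ be the first and the last. It remains to bound $F^X_{r_2}-F^X_{r_1-1}$. By Lemma \ref{incr} its second moment is $\lesssim L\,p[(s_{r_1-1},s_{r_2}]]$. Every cell meeting this interval contains a marked index in $[r_1,r_2]$, which proves \eqref{add}.

\emph{Step 3: the variance.} By Lemma \ref{incr}, the first sum in \eqref{S} has variance
\[\lesssim L\sum_j\qv Y(J_j)\,p[J_j]\le L\sum_Wq_W\,p[W]=LD .\]

In the second sum write $B_j^Y-Y_{t_j}=\sum_k\zeta_k^Y(j)$, using the coefficients of the backward filter. Fix $k$. The variable $\zeta_k^Y(j)$ is constant on each block $Q=\{j_1,\dots,j_2\}$ of indices in $[1,m-1]$ with a common value $b=\lfloor(m-j)/2^k\rfloor$. Call its value $\zeta_Q$. It vanishes for $b=0$, and otherwise $j_2=m-b2^k$. The contribution of level $k$ is
\[\sum_Q\zeta_Q\Delta_Q,\qquad\Delta_Q=F^X(t_{j_2})-F^X(t_{j_1-1}).\]

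Here $\Delta_Q$ is $\mathcal H_{j_2}$-measurable. With $j_3=(j_2+3\cdot2^k)\wedge m$, the factor $\zeta_Q$ is an odd function of the increments of $Y$ on $[t_{j_2},t_{j_3}]$ and of the errors $\eps^Y_r$, $j_2\le r<j_3$. It is thus centred, independent of $\mathcal H_{j_2}$ and $\mathcal H_{j_3}$-measurable. The terms from every third block form a martingale difference sequence. So level $k$ has second moment at most $3\sum_Q\E\zeta_Q^2\,\E\Delta_Q^2$.

Let $j(r)$ be defined by $s_r\in J_{j(r)}$. Apply the Cauchy--Schwarz inequality over the levels, then \eqref{add}, and then \eqref{filter}. The second sum in \eqref{S} has second moment
\[\lesssim L\sum_{r:\,s_r\le t_{m-1}}\mu_r\sum_k\E\zeta_k^Y(j(r))^2\lesssim L^2\sum_r\mu_r\,q_{j(r)}\lesssim L^3\sum_Vp_V\,q[V]=L^3D .\]
This proves the bound for $\widehat{IC}{}^\circ$.

\emph{Step 4: estimated boundary values.} Let $k^*$ be the number of levels that are quiet at $1$. Then \eqref{x0} equals $A_{k^*}$, plus the soft-thresholded differences of the levels $k<k^*$, minus the projected differences of the levels $k\ge k^*$. The estimates of Step 1 give $\|\delta_0^X\|_4^2\lesssim L\bar p_1$. By symmetry $\|\delta_1^X\|_4^2\lesssim L\bar p_n$. The two products in \eqref{ends} therefore have second moments $\lesssim L^2D$.

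The coefficient $d_k(i)$ depends on $x_0$ only for $2^k\le i<2^{k+1}$. On this range, with $i<n$, the perturbation $\phi^X_i$ equals a single variable $\gamma_k$ with $|\gamma_k|\le|\delta_0^X|\wedge2\rho_k$. We treat the index $i=0$ as level $k=-1$, with $\gamma_{-1}=\delta_0^X$. By Lemma \ref{cells}(a),
\begin{equation}\label{gamma}
\|\gamma_k\|_4^2\lesssim L\big(\bar p_1\wedge\eta^22^{-k}\big)\lesssim L\bar p_i\qquad\text{for all }1\le i\le2^{k+1}\wedge n .
\end{equation}
The same holds in reversed time. In particular $\hat F$ and $\hat B$ also satisfy the first bound in \eqref{filter}.

The first sum in \eqref{R} splits into $\lesssim L$ terms, one for each $k$. Term $k$ is $\gamma_k$ times the increment of $\hat B^Y$ over an interval $J$. This interval is the union of those $J_j$ for which the last $X$-tick not after $t_{j-1}$ has its index in the range of $\gamma_k$. Every $Y$-cell meeting $J$ meets some $I_i$ with $i\le2^{k+1}$. By \eqref{gamma} and Lemma \ref{incr}, the term has second moment
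\[\lesssim\|\gamma_k\|_4^2\,L\,q[J]\lesssim L^2D .\]

The second sum in \eqref{R} splits in the same way over the $\lesssim L$ ranges of $j$ on which $\chi^Y$ is constant. On each range, the reversed form of \eqref{gamma} gives $\|\chi^Y_j\|_4^2\lesssim Lq_j$ for all $j$ in the range. The other factor is the increment of $F^X$ over the union of these $J_j$. Again each term has second moment $\lesssim L^2D$.

By the triangle inequality, $\E(\widehat{IC}-\widehat{IC}{}^\circ)^2\lesssim L^4D$.\hfill$\Box$

\subsection*{Proof of Theorem \ref{price}}

We use a constrained risk argument in the spirit of Brown and Low (1996). Put $K=\lfloor\frac12\log_2n\rfloor$ and $Q_k=\{j:2^k\le n+1-j<2^{k+1}\}$ for $0\le k<K$. Let $Y$ be a Gaussian martingale with variance one on each $J_j$, $j\in\bigcup_kQ_k$, and constant elsewhere. Under $\P_0$ let $X\equiv0$. Under $\P_1$ let $X_0=0$ and $dX=2^{-k-3}dY$ on the intervals of $Q_k$, with $X$ constant elsewhere. Then $IC=K/8$ under $\P_1$.

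In both models $D\asymp\sum_k\sum_{j\in Q_k}p_j$. Under $\P_0$ we have $p_j=1/n$, so $0<D_0\lesssim n^{-1/2}$. Under $\P_1$ the choice $\ell=\lceil2^{k-1}\rceil$ gives $p_j\lesssim2^{-k}$ on $Q_k$, so $0<D_1\lesssim K$. If $\E_0T^2>n^{-1/4}$, then $\P_0$ is the required model. Assume the contrary.

Let $x=(X_{i/n})_i$ be the signal under $\P_1$, which is a function of the observed values of $Y$. We have
\[\E|x|^2\le\sum_{k<K}2^k\sum_{l\ge k}2^{-l-6}\le K/32 .\]
So $G=\{|x|^2\le K/8\}$ has probability at least $3/4$. Given $Y$, the likelihood ratio has second moment $e^{|x|^2}$ under $\P_0$. For $A=\{|T|>K/16\}$ it follows that
\[\P_1(A\cap G)^2\le\P_0(A)\,e^{K/8}\lesssim n^{-1/4}n^{1/10}\to0 .\]
Hence $\P_1(A^c)\ge1/2$ for large $n$, and $\E_1(T-IC)^2\gtrsim K^2\gtrsim D_1\log n$.\hfill$\Box$

\section{Appendix: The effect of leverage}

\subsection*{Proof of Theorem \ref{leverage}}

Write $\nu_j=\qv Y(J_j)$. We repeatedly use the subadditivity of $x\mapsto x^{\beta/2}$. Note that \eqref{act} implies $\qv Y_1\le1$.

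\emph{Upper bound in (a).} The $X$-cells are single intervals with budget $1/n$, so $D(X,Y)\asymp n^{-1}\sum_jq_j$. Also $q_j\le2$. Let $2/n\le x\le2$ and $\ell=\lceil2/x\rceil$. If $q_j>x$, then $\sum_{|r-j|<\ell}\nu_r>x/2$, and hence $\sum_{|r-j|<\ell}\nu_r^{\beta/2}>(x/2)^{\beta/2}$. Summing over $j$ and using \eqref{act} gives
\[\#\{j:q_j>x\}\le2\ell(2/x)^{\beta/2}\lesssim x^{-1-\beta/2}.\]
With $x_*=2n^{-2/(2+\beta)}$ we obtain, for every path satisfying \eqref{act},
\[D(X,Y)\lesssim x_*+n^{-1}\int_{x_*}^2x^{-1-\beta/2}\,dx\lesssim n^{-2/(2+\beta)} .\]
Now apply \eqref{oracle}.

\emph{A divergence bound.} In all lower bounds $Y_0=0$. We divide the intervals into blocks of $\ell\ge\sqrt n$, possibly followed by an incomplete block, and put $\kappa^2=c_1/\ell$ with a small universal $c_1>0$. Since $\beta\ge4/3$,
\begin{equation}\label{half}
n(\kappa^2/n)^{\beta/2}\le c_1^{2/3}n^{1-3\beta/4}\le1/2 .
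\end{equation}

Let $Y'$ be a Gaussian martingale, independent of $X$, with variance $a>0$ on each complete block. We compare $Y=\kappa X+Y'$ with $Y=Y'$. Given $X$, define $\pi$ on a complete block with $X$-increment $\Delta$ by $d\pi=\kappa\Delta\,d\qv{Y'}/a$. Let $\pi_0=0$, and keep $\pi$ constant on the incomplete block. We realize the shift $\kappa X$ by adding $\pi$ to $Y'$ and $\kappa X_{t_j}-\pi_{t_j}$ to $\eps_j^Y$. The latter shifts have second moments at most $4\kappa^2\ell/n$. By the Cameron--Martin formula, the Kullback--Leibler divergence of the data is at most
\begin{equation}\label{KL}
\kappa^2/(2a)+2\kappa^2\ell .
\end{equation}
If $a\ge1/(4\ell)$, this is at most $4c_1$. Every estimator then has risk $\gtrsim\kappa^2$ in one of the two models.

\emph{Lower bound in (a).} Take $\ell=\lceil n^{2/(2+\beta)}\rceil$. Give $Y'$ the variance $a=1/(4\ell)$ on the last interval of each complete block, and none elsewhere. Then $(n/\ell)a^{\beta/2}\le1/2$. By \eqref{half} both models lie in $\mathcal A_\beta^G$, and the claim follows from \eqref{KL}.

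\emph{Part (b).} We use the convex hull argument of Donoho, Liu and MacGibbon (1990). Take $\ell=\lceil\sqrt n\rceil$ and $Y=\kappa'X+Y'$ with $\kappa'\in\{0,\kappa\}$. For fixed $\kappa'$, the risk of a bilinear estimator is an affine function of the vector $(\qv{Y'}(J_j))_j$. The $n$ models in which $Y'$ has variance $1/4$ on a single interval, and none elsewhere, lie in $\mathcal A_\beta^G$. Their average risk equals the risk when $Y'$ has variance $1/(4n)$ on every interval. For that choice $a=\ell/(4n)\ge1/(4\ell)$. So this risk is $\gtrsim\kappa^2\asymp n^{-1/2}$ for one of the two values of $\kappa'$.

\emph{Lower bound in (c).} Again take $\ell=\lceil\sqrt n\rceil$. Under $\P_0$ let $Y\equiv0$. To define $\P_1$, let $y_k$ be $\kappa$ times the increment of $X$ over the first $\ell-1$ intervals of the $k$th complete block. Let $\omega^k$ be independent Brownian motions, independent of $X$, and let $\tau_k$ be the first zero of $y_k+\omega^k$.

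On the first $\ell-1$ intervals of block $k$ put $dY=\kappa\,dX$. On its last interval $(u,u+1/n]$ put
\[Y_t=y_k+\omega^k\big(n(t-u)\wedge\tau_k\big).\]
Keep $Y$ constant after the last complete block. Finally, stop $Y$ for good as soon as $\sum_j\qv Y(J_j\cap[0,t])^{\beta/2}$ reaches one. At the end of each block, $Y$ has either returned to zero or been stopped. The construction thus defines a continuous martingale in $\mathcal A_\beta$.

By \eqref{half}, the process is never stopped on $G=\{\sum_k\tau_k^{\beta/2}<1/2\}$. Given $y_k$, the time $\tau_k$ has the law of $y_k^2/\xi^2$ with $\xi$ standard normal. Therefore
\[\E\big[1\wedge\tau_k^{\beta/2}\mid y_k\big]=\int_0^1\P\big(|\xi|<|y_k|z^{-1/\beta}\mid y_k\big)\,dz\le\frac{\beta}{\beta-1}|y_k|\le4|y_k| .\]
Since $\sum_k\E|y_k|\le(n/\ell)\kappa\sqrt{\ell/n}\le\sqrt{c_1}$, Markov's inequality gives $\P_1(G^c)\le8\sqrt{c_1}$.

On $G$ we have $IC=\kappa\lfloor n/\ell\rfloor(\ell-1)/n\ge\kappa/2$ for large $n$. Moreover, $(Y_{t_j})_j$ equals on $G$ a vector $y^*$ depending only on $X$. Inside a complete block its entries are $\kappa$ times the increment of $X$ since the start of the block, and all other entries are zero. Thus $\E|y^*|^2\le\kappa^2\ell=c_1$, and the laws of $(X,y^*+\eps^Y)$ and $(X,\eps^Y)$ are within $\sqrt{c_1}$ in total variation. For every estimator,
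\[\P_1(|T-IC|\ge\kappa/4)\ge\P_1\big(\{|T|\le\kappa/4\}\cap G\big)\ge\P_0(|T|\le\kappa/4)-9\sqrt{c_1}.\]
For small $c_1$, one of the two risks is $\gtrsim\kappa^2\asymp n^{-1/2}$.

\emph{Upper bound in (c).} Use the estimator from the proof of Theorem \ref{minimax}, with single intervals as $X$-cells and with $Y$-cells $W_b$ of between $\ell$ and $2\ell$ intervals, $\ell=\lceil\sqrt n\rceil$. The filters for $X$ are exact at the ticks. Let $O$ be the largest oscillation of $X$ on a $Y$-cell, so that $\E O^2\lesssim n^{-1/2}\log n$. The two martingale sums in $S^{XY}$ have second moments at most
\[\E\Big[O^2\sum_b\big(\qv Y(W_b)+1/\ell\big)\Big]\lesssim n^{-1/2}\log n .\]
In $S^{YX}$ the second sum vanishes. With $W_0=\emptyset$, the first has second moment
\[\lesssim\frac\ell n\sum_b\big(\E\qv Y(W_{b-1}\cup W_b)+1/\ell\big)\lesssim n^{-1/2}.\]
The remaining terms in \eqref{ends} are $\delta_0^Y$ and $\delta_1^Y$, which are bounded in $L^4$, multiplied by increments of $X$ over one $Y$-cell. They also contribute $\lesssim n^{-1/2}$.\hfill$\Box$

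\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item A\"it-Sahalia, Y., Fan, J. and Xiu, D. (2010). High-frequency covariance estimates with noisy and asynchronous financial data. \emph{J. Amer. Statist. Assoc.} 105, 1504--1517.
\item Altmeyer, R. and Bibinger, M. (2015). Functional stable limit theorems for quasi-efficient spectral covolatility estimators. \emph{Stochastic Process. Appl.} 125, 4556--4600.
\item Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. and Shephard, N. (2011). Multivariate realised kernels. \emph{J. Econometrics} 162, 149--169.
\item Bibinger, M. (2011). Efficient covariance estimation for asynchronous noisy high-frequency data. \emph{Scand. J. Stat.} 38, 23--45.
\item Bibinger, M., Hautsch, N., Malec, P. and Rei{\ss}, M. (2014). Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. \emph{Ann. Statist.} 42, 1312--1346.
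\item Bibinger, M. and Rei{\ss}, M. (2014). Spectral estimation of covolatility from noisy observations using local weights. \emph{Scand. J. Stat.} 41, 23--50; arXiv:1112.0939.
\item Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.
\item Christensen, K., Podolskij, M. and Vetter, M. (2013). On covariation estimation for multivariate continuous It\^o semimartingales with noise in non-synchronous observation schemes. \emph{J. Multivariate Anal.} 120, 59--84.
\item Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81, 425--455.
\item Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18, 1416--1437.
\item Fraser, D. C. and Potter, J. E. (1969). The optimum linear smoother as a combination of two optimum linear filters. \emph{IEEE Trans. Automat. Control} 14, 387--390.
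\item Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.} 5, 225--242.
\item Hayashi, T. and Yoshida, N. (2005). On covariance estimation of non-synchronously observed diffusion processes. \emph{Bernoulli} 11, 359--379.
\item Hoffmann, M., Munk, A. and Schmidt-Hieber, J. (2012). Adaptive wavelet estimation of the diffusion coefficient under additive error measurements. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 1186--1216.
\item Holtz, S. (2018). Asymptotic efficiency for covariance estimation under noise and asynchronicity. arXiv:1809.02360.
\item Kesseb\"ohmer, M. and Niemann, A. (2022). Spectral dimensions of Kre\u{\i}n--Feller operators and $L^q$-spectra. \emph{Adv. Math.} 399; arXiv:2106.08862.
\item Koike, Y. (2016). Quadratic covariation estimation of an irregularly observed semimartingale with jumps and noise. \emph{Bernoulli} 22, 1894--1936.
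\item Ogihara, T. (2018). Parametric inference for nonsynchronously observed diffusion processes in the presence of market microstructure noise. \emph{Bernoulli} 24, 3318--3383.
\item Rei{\ss}, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. \emph{Ann. Statist.} 39, 772--802.
\item Russo, F. and Vallois, P. (1993). Forward, backward and symmetric stochastic integration. \emph{Probab. Theory Related Fields} 97, 403--421.
\item Shen, Z. (1995). $L^p$ estimates for Schr\"odinger operators with certain potentials. \emph{Ann. Inst. Fourier} 45, 513--546.
\end{list}
\end{document}
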